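\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Finite Excitation Acquisition for Supervised Self-Calibration of an Unknown-Pose Range-Bearing Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle that locates a hidden target through a range-bearing relay of unknown pose has to move before it can use the relay's reports.
Bagla's supervisor~\cite{bagla2026supervised} holds a rotating excitation at full amplitude until the spread $S_v$ of the stored positions reaches a threshold.
Its main guarantee is that this happens within an explicit time in the noiseless sample-and-hold model, given fast sampling, a projected seeking input, and a cumulative window.
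The original proof compares a sampled sinusoid with its integral and controls the quadrature and edge errors.
We give a short proof that needs none of these estimates.
In the middle of each excitation half-period, every held command advances the vehicle along one direction at a guaranteed speed, so the required displacement is a speed multiplied by a duration.
This yields the full statement, with a slightly weaker sampling condition and a smaller time bound.
Under the same assumptions, applying the argument to nested pairs of packets gives a bound whose growth in the threshold is worst-case optimal up to an absolute constant.
At the published parameters it lowers the guaranteed time from $55.9$~s to $14.0$~s.
\end{abstract}

\section{Introduction}

Two distinct views of a vehicle with known trajectory determine the pose of a range-bearing relay, and with it the position of a target that only the relay can see~\cite{bagla2026identifiability}.
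The quality of this calibration is governed by the spread $S_v$ of the stored vehicle positions.
Bagla~\cite{bagla2026supervised} turned the spread into a feedback signal: a supervisor restarts an exploratory input, and limits the opposing part of the target-seeking input, for as long as $S_v$ is below a threshold.
The central theorem of that work~\cite[Prop.~2]{bagla2026supervised} says that this phase ends within an explicit time.
This paper gives a simpler proof of that theorem.

The proof in~\cite{bagla2026supervised}, which is the only earlier one we know, follows the vehicle across a whole half-period of the excitation.
Near the two ends the seeking input can overpower the excitation, so forward and backward motion have to be balanced.
This calls for a Riemann sum, its quadrature error, two edge corrections, and an argument about packets on the boundary between half-periods.
We discard the ends.
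On the remaining middle half the vehicle only moves forward, and one pointwise bound on its speed already gives the full displacement.
Restricting a sinusoid to an arc where it is large is a standard device; the observation here is that it costs nothing in the constants of the theorem.
The passage from one separated pair per half-period to a bound on $S_v$, and the count of resets, are taken from~\cite{bagla2026supervised} and proved again below.

The question belongs to the study of persistent excitation in adaptive control~\cite{boyd1986necessary,narendra1987persistent}, where the transfer of excitation from the input of a linear system to its state is a classical topic~\cite{shimkin1987persistency,mareels1988persistency}.
Concurrent learning tests richness on recorded data~\cite{chowdhary2013concurrent}, as the supervisor does, and a recent stochastic scheme lets the probing signal vanish as information accumulates~\cite{oveissi2026vanishing}.
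For the relay model, the anchor-free sequel~\cite{bagla2026anchorfree} uses a different certificate, and its acquisition statement is conditional on informative windows being realized.
Our proofs use none of these results.

This paper contributes:
\begin{enumerate}
\item a short, self-contained proof of finite acquisition for the noiseless sample-and-hold loop, under assumptions implied by those of~\cite{bagla2026supervised} (Proposition~\ref{prop:acquisition});
\item a sharper time bound under the same assumptions (Corollary~\ref{cor:nested}), and a memory length for which it holds in each underexcited episode of a rolling window (Corollary~\ref{cor:rolling}).
\end{enumerate}
The proof of the main theorem is complete at the end of Section~\ref{sec:acquisition}.

\section{Measurement Model and Supervision Recap}
\label{sec:model}

The model and controller are those of~\cite{bagla2026supervised}.
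A relay has unknown position $x\in\mathbb{R}^2$ and yaw $\psi$, with rotation matrix $R=R(\psi)$.
At times $t_1<t_2<\cdots$ it sends packets that locate the vehicle and the target $p$ in its own frame.
Without noise, the reported vectors $\ell_k^v$ and $\ell^{t,*}$ satisfy
\begin{equation}
q_k=x+R\ell_k^v,\qquad p=x+R\ell^{t,*}, \label{eq:model}
\end{equation}
where $q_k$ is the known vehicle position at time $t_k$.
Let a bar on $q$ or $\ell^v$ denote the mean over the stored window $\mathcal W$.
Since $q_k-\bar q=R(\ell_k^v-\bar\ell^v)$, the spread is
\begin{equation}
S_v:=\sum_{k\in\mathcal W}\|\ell_k^v-\bar\ell^v\|^2
=\sum_{k\in\mathcal W}\|q_k-\bar q\|^2. \label{eq:spread}
\end{equation}
The last sum equals $\min_c\sum_{k\in\mathcal W}\|q_k-c\|^2$, so adding a packet never decreases $S_v$.

The vehicle obeys $\dot q=u$, with each command held until the next packet:
\begin{align}
q_{k+1}&=q_k+(t_{k+1}-t_k)\,u_k, \label{eq:hold}\\
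u_k&=u_k^{\rm seek}+u^{\rm exp}(t_k), \nonumber\\
u^{\rm exp}(t)&=Ae^{-\lambda(t-t_0)}[\cos\omega t,\ \sin\omega t]^T. \nonumber
\end{align}
The nominal seeking input is $-\kappa(q_k-\hat p)$, where $\kappa$ is a gain and $\hat p$ is the current target estimate.
Time is divided into the disjoint \emph{half-periods} $[j\pi/\omega,(j+1)\pi/\omega)$.
On the $j$th one, the \emph{phase} is $\phi=\omega t-j\pi\in[0,\pi)$ and the \emph{push direction} is $n=(-1)^j[0,\ 1]^T$.

The window is \emph{underexcited} when $S_v$ is below a threshold $\bar S>0$.
If this is so after packet $k$ has been stored, the supervisor does two things before computing $u_k$.
It \emph{resets} the epoch, $t_0\leftarrow t_k$, and it projects the nominal seeking input onto the half-plane
\begin{equation}
\{v:\ n^Tv\ge-Ae^{-\lambda\bar T}/\pi\}, \label{eq:projection}
\end{equation}
where $\bar T$ bounds the time between packets.
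Otherwise it does neither.
After a reset the excitation has full amplitude, so at an underexcited packet of phase $\phi_k$,
\begin{equation}
n^Tu_k=n^Tu_k^{\rm seek}+A\sin\phi_k. \label{eq:push}
\end{equation}

\section{Excitation-Supervised Acquisition}
\label{sec:acquisition}

Let $t_s$ be the start of underexcited operation.
As in~\cite{bagla2026supervised}, the bound $\bar T$ also covers the wait for the first packet.

\begin{proposition}[Finite acquisition]
\label{prop:acquisition}
Consider the noiseless supervised loop of Section~\ref{sec:model} with $A,\omega,\bar S>0$ and $\lambda\ge0$.
Assume that:
(i) while the window is underexcited, the times between packets lie in $[\underline T,\bar T]$ with $\underline T>0$, and the first packet arrives within $\bar T$ of $t_s$;
(ii) $n^Tu_k^{\rm seek}\ge-A/\pi$ at each underexcited packet, as the projection \eqref{eq:projection} ensures;
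(iii) $8\omega\bar T\le1$;
(iv) no packet is removed from the window.
Then the time $T^\star$ needed from $t_s$ to reach $S_v\ge\bar S$ satisfies
\begin{equation}
T^\star\le\frac{\pi}{\omega}\Big(\Big\lceil\frac{8\omega^2\bar S}{A^2}\Big\rceil+1\Big). \label{eq:time}
\end{equation}
The threshold remains met afterwards, and there are at most $\lfloor T^\star/\underline T\rfloor+1$ resets.
\end{proposition}

\begin{proof}
Let $N=\lceil8\omega^2\bar S/A^2\rceil$, and suppose that the window stays underexcited throughout $[t_s,t_s+(N+1)\pi/\omega]$.
This interval contains $N$ complete half-periods.
In any one of them, let $a$ and $b$ be the first packets with phase at least $\pi/4$ and at least $3\pi/4$, respectively.
By (i) and (iii), both exist and overshoot these phases by at most $1/8$.
For $a\le k<b$ we have $\sin\phi_k\ge1/\sqrt2$.
Using \eqref{eq:push} and (ii), we obtain a speed and a duration:
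\begin{align}
n^Tu_k&\ge A\Big(\frac1{\sqrt2}-\frac1\pi\Big)\ge\frac{3A}{8}\qquad(a\le k<b), \label{eq:speed}\\
t_b-t_a&\ge\frac1\omega\Big(\frac\pi2-\frac18\Big)\ge\frac{4}{3\omega}. \label{eq:duration}
\end{align}
By \eqref{eq:hold}, $\|q_b-q_a\|$ is at least their product, $A/(2\omega)$.
Wherever the mean $\bar q$ lies, it follows that
\begin{equation}
\|q_a-\bar q\|^2+\|q_b-\bar q\|^2\ge\frac{\|q_b-q_a\|^2}{2}\ge\frac{A^2}{8\omega^2}. \label{eq:pair}
\end{equation}
Summing over the $N$ half-periods gives $S_v\ge NA^2/(8\omega^2)\ge\bar S$ at the end of the interval, by (iv) and \eqref{eq:spread}.
This contradiction proves \eqref{eq:time}.
Since $S_v$ never decreases, resets occur only at packets in $[t_s,t_s+T^\star]$, and these are at least $\underline T$ apart.
\end{proof}

\begin{remark}[The original statement]
\label{rem:original}
Proposition~2 of~\cite{bagla2026supervised} assumes (i), (iv), the projected law \eqref{eq:projection}, and $8\omega\bar T\le e^{-\lambda\bar T}$.
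It concludes that
\begin{equation}
T^\star\le\frac{\pi}{\omega}\Big(\Big\lceil\frac{2\bar S}{\delta^2}\Big\rceil+2\Big),
\qquad\delta=\frac{Ae^{-\lambda\bar T}}{2\omega}, \label{eq:original}
\end{equation}
with the same count of resets.
Because $e^{-\lambda\bar T}\le1$, those assumptions imply (ii) and (iii), and $8\omega^2\bar S/A^2\le2\bar S/\delta^2$.
Proposition~\ref{prop:acquisition} therefore contains that result in full, including nonuniform sampling and an arbitrary starting phase.
\end{remark}

The only numerical checks in the proof are $1/\sqrt2-1/\pi=0.388\ldots>3/8$ and $\pi/2-1/8=1.445\ldots>4/3$.
The seeking law enters only through (ii), so any input obeying that inequality is covered.

\section{Quantitative Refinement}
\label{sec:refinement}

Bagla attributes the conservatism of \eqref{eq:original} to its use of just two packets in each half-period~\cite[Sec.~IV]{bagla2026supervised}.
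Since \eqref{eq:speed} holds at every step between $a$ and $b$, it also separates the packets in between.

\begin{corollary}[Nested pairs]
\label{cor:nested}
Under the assumptions of Proposition~\ref{prop:acquisition},
\begin{equation}
T^\star\le T_1:=\frac{\pi}{\omega}\Big(\Big\lceil\frac{36\,\omega^3\bar T\bar S}{A^2}\Big\rceil+1\Big). \label{eq:nested}
\end{equation}
\end{corollary}

\begin{proof}
Take $a$ and $b$ as above in a complete underexcited half-period, and put $V=3A/8$ and $D=4/(3\omega)$.
By \eqref{eq:duration}, $(b-a)\bar T\ge D$.
For each integer $i\ge0$ with $2i\bar T<D$, we thus have $a+i<b-i$ and $t_{b-i}-t_{a+i}\ge D-2i\bar T$.
These pairs are disjoint, and \eqref{eq:speed} gives $\|q_{b-i}-q_{a+i}\|\ge V(D-2i\bar T)$.
Write $y_+=\max\{y,0\}$.
By the first inequality in \eqref{eq:pair}, the half-period contributes to $S_v$ at least
\begin{align*}
\frac{V^2}{2}\sum_{i\ge0}(D-2i\bar T)_+^2
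&\ge\frac{V^2}{2}\int_0^\infty(D-2s\bar T)_+^2\,ds\\
&=\frac{V^2D^3}{12\bar T}=\frac{A^2}{36\,\omega^3\bar T},
\end{align*}
because the integrand is nonincreasing.
Conclude as before with $N=\lceil36\,\omega^3\bar T\bar S/A^2\rceil$.
\end{proof}

By (iii), $36\,\omega^3\bar T\le4.5\,\omega^2$, so \eqref{eq:nested} is never worse than \eqref{eq:time}.

\begin{remark}[Worst-case order]
\label{rem:order}
Take $u_k^{\rm seek}=0$, which satisfies (ii), start from an empty window, and sample with constant period $\bar T\le1/(8\omega)$.
While the window is underexcited, the steps have length $A\bar T$ and turn through $\omega\bar T$.
The positions therefore lie on a circle of radius $\rho=A\bar T/(2\sin(\omega\bar T/2))$, and $\rho^2\le2A^2/\omega^2$.
Measuring distances from its center shows that $K$ packets have $S_v\le K\rho^2$, as in the excitation budget of~\cite{bagla2026supervised}.
Hence
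\[
T^\star\ge\frac{\omega^2\bar T\bar S}{2A^2}-\bar T,
\quad\text{while}\quad
T_1\le\frac{36\pi\,\omega^2\bar T\bar S}{A^2}+\frac{2\pi}{\omega}.
\]
Over the inputs allowed by (ii), the coefficient of $\bar S$ can thus be improved by at most an absolute constant factor.
\end{remark}

\section{Estimation and Target Seeking}
\label{sec:recovery}

In~\cite{bagla2026supervised}, acquisition leads to a recovery statement for the continuous-time loop.
We include that step for completeness, following the arguments of~\cite{bagla2026identifiability,bagla2026supervised}.
Once two distinct views $i,j$ are stored, the estimator is seeded with
\begin{align*}
\hat\psi&=\angle(q_j-q_i)-\angle(\ell_j^v-\ell_i^v),\\
\hat x&=q_i-R(\hat\psi)\ell_i^v,\qquad
\hat p=\hat x+R(\hat\psi)\ell^{t,*},
\end{align*}
written here for noiseless packets.
It then takes warm-started damped Gauss--Newton steps on the range-bearing residuals.

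\begin{proposition}[Recovery after certification]
\label{prop:recovery}
Let $\kappa,\lambda>0$, let all relay ranges be nonzero, and suppose that the cumulative window reaches $S_v\ge\bar S>0$.
Then the seed is well defined and the residual Jacobian has rank five at the true state.
If the vehicle afterwards obeys $\dot q=-\kappa(q-\hat p)+u^{\rm exp}$, then
\begin{equation}
\limsup_{t\to\infty}\|q-p\|\le\limsup_{t\to\infty}\|\hat p-p\|. \label{eq:limsup}
\end{equation}
In the noiseless model, $\hat p=p$ from the seed onwards, so $q\to p$.
\end{proposition}

\begin{proof}
Since $S_v>0$, there are views with $\ell_i^v\ne\ell_j^v$.
Polar coordinates are locally invertible at nonzero range, so a null vector of the Jacobian leaves the local vectors in \eqref{eq:model} fixed to first order.
With the invertible matrix $R'=dR/d\psi$, this reads
\[
\delta x+R'\ell_k^v\,\delta\psi=0,\qquad
\delta p=\delta x+R'\ell^{t,*}\delta\psi.
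\]
Subtracting the cases $k=i$ and $k=j$ gives $\delta\psi=0$, and then $\delta x=\delta p=0$.

Put $\xi=q-p$ and $w=\hat p-p+u^{\rm exp}/\kappa$.
After certification $\dot\xi=-\kappa(\xi-w)$, so for $t\ge s$,
\[
\|\xi(t)\|\le e^{-\kappa(t-s)}\|\xi(s)\|+\sup_{\tau\ge s}\|w(\tau)\|.
\]
Resets have stopped, so $u^{\rm exp}\to0$.
Letting $t\to\infty$ and then $s\to\infty$ gives \eqref{eq:limsup}.

Without noise, $q_j-q_i=R(\ell_j^v-\ell_i^v)$ and \eqref{eq:model} show that the seed is exact.
All residuals then vanish, and so does every Gauss--Newton step.
\end{proof}

\section{Numerical Comparison}
\label{sec:numbers}

Table~\ref{tab:bounds} evaluates the three time bounds at the parameters of~\cite{bagla2026supervised}, where $8\omega\bar T=0.288$.
We ran no new simulations; the last column is taken from the threshold ablation of that paper.

\begin{table}[t]
\centering
\caption{Acquisition times in seconds.}
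\label{tab:bounds}
\scriptsize
\begin{tabular}{c c c c c}
\hline
$\bar S$ & Original \eqref{eq:original} & One pair \eqref{eq:time} & Nested \eqref{eq:nested} & Reported mean\\
\hline
0.05 & 27.9 & 20.9 & 14.0 & 1.4\\
0.16 & 55.9 & 41.9 & 14.0 & 2.5\\
1.0 & 265.3 & 188.5 & 41.9 & 3.9\\
9.04 & 2268.9 & 1647.6 & 272.3 & 8.7\\
\hline
\end{tabular}\\[3pt]
\parbox{\columnwidth}{\raggedright\scriptsize Note: $A=0.25$~m/s, $\omega=0.45$~rad/s, $\underline T=\bar T=0.08$~s, $\lambda=2$~s$^{-1}$. The mean packet counts $K$ of the noisy trials in~\cite{bagla2026supervised} are converted to times $(K-1)\bar T$.}
\end{table}

At these parameters one complete underexcited half-period contributes at least $A^2/(36\,\omega^3\bar T)>0.23$, which exceeds the operating threshold $\bar S=0.16$.
A run that starts at phase zero must therefore certify within its first half-period, as was observed in~\cite{bagla2026supervised}.
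The refined bound is still well above the reported means, particularly at large thresholds.

\section{Finite-Memory Deployment}

Bagla notes that acquisition can be argued separately in each underexcited episode of a rolling window~\cite[Sec.~VI]{bagla2026supervised}.
The bound \eqref{eq:nested} gives an explicit memory length that suffices.

\begin{corollary}[Rolling-window acquisition]
\label{cor:rolling}
In Proposition~\ref{prop:acquisition}, replace (iv) by the assumption that the window keeps the latest $L\ge\lfloor T_1/\underline T\rfloor+1$ packets.
Then each underexcited episode satisfying (i)--(iii) ends within time $T_1$.
\end{corollary}

\begin{proof}
An episode covering $[t_s,t_s+T_1]$ stores at most $L$ packets in that interval, so all of them are in the window at its end.
The proof of Corollary~\ref{cor:nested} uses only these packets and allows any $\bar q$.
It gives $S_v\ge\bar S$, a contradiction.
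\end{proof}

For $\bar S=0.16$ and the parameters of Table~\ref{tab:bounds}, $L=175$ is enough.
The corollary does not bound the number of episodes.

\section{Conclusion}

In the noiseless sample-and-hold model with fast sampling, projected seeking, and a cumulative window, the acquisition theorem of~\cite{bagla2026supervised} follows from one product.
In the middle of each underexcited half-period the vehicle advances at speed at least $3A/8$ for a time at least $4/(3\omega)$.
The two endpoints of this motion give the original guarantee, and the packets between them give the correct worst-case growth in the threshold up to an absolute constant.
We have not determined the best value of that constant.

\end{document}
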